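# A gradient-like genetic algorithm can need doubly exponential time to leave a plateau

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mutation–selection algorithm of Rigal and Truffet perturbs an elitist process on $\{0,1\}^L$ which climbs to a local maximum much as a gradient method does. We ask how long this elitist process can remain on a plateau of constant fitness that has an exit. The population size $\mu$ and the mutation probability are fixed, and $L$ is large. For $\mu=1$, the worst mean exit time from a plateau of at most $M$ points is of order $LM^2$. We prove that (i) for every $\mu$ it is at most $CLM^2\exp(CM/L)$, (ii) for $\mu=2$ and all but finitely many larger $\mu$, its logarithm is exactly of order $\ln L+M/L$, and (iii) for every $\mu\ge2$, the worst mean convergence time is $\exp(2^{(1+o(1))L})$. The slow plateaus act as ratchets: although mutation is symmetric, they carry the population away from the exit.

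*Keywords:* Evolutionary algorithm; plateau; exit time; ancestral line; fixation probability

2020 Mathematics Subject Classification: Primary 60J10; Secondary 68W50; 92D15

## 1. Introduction

Consider the maximization of a fitness function $f\colon E\to[1,\infty)$, where $E=\{0,1\}^L$. In the algorithm of Rigal and Truffet [12], each of $\mu$ parents may have one mutated child, and the next population is drawn with replacement from parents and children together. Unlike in the algorithms of Cerf [2], mutation does not vanish. At infinite selection pressure there remains an *unperturbed process*, which moves at random on each plateau of $f$ until it finds a better point.

In [12] this process is likened to a gradient algorithm, and it is observed that a class of equifitness populations which leads to a better class is left in finite time. No bound is given. Our question is how large this time can be.

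A single individual performs a symmetric random walk on a plateau, so the time is polynomial in the size of the plateau and in $L$. One might expect the same of two individuals. We show that this is false. The following works are the closest to ours.

- Horn, Goldberg, and Deb [7] used long paths to force exponential running times on local search. Jansen and Wegener [8] and Witt [14] proved polynomial bounds for crossing a short flat path, with one individual and with a population, respectively. Doerr [3] proved singly exponential upper bounds for several heuristics on weakly monotonic functions, and surveyed the known bounds of this type.

- Van Nimwegen, Crutchfield, and Huynen [13] showed that an infinite population on a plateau is distributed according to the principal eigenvector of the adjacency matrix. They also argued that a population with very rare mutations moves as a symmetric walk. Neither regime produces a persistent direction of motion.

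- Manhart, Haldane, and Morozov [11] characterized reversibility under rare mutations through the ratio of fixation probabilities. Their condition holds exactly for the Moran model and approximately for the Wright–Fisher model.

- Lin and Lu [9] recently studied the circulation of ancestral lines in continuous-time Fleming–Viot systems. They obtain a directional bias from the fixation probabilities of rare mutants and use, as we do, the fact that these are rational functions of the rates. The idea that resampling can create a direction is therefore not new. Their process differs from ours, and we use none of their results.

To our knowledge, the worst case over all plateaus has not been determined for a population. We prove that a plateau of $M$ points can delay the process by at most a polynomial factor times $\exp(CM/L)$ (see Theorem 1). The order of this exponent is attained for $\mu=2$ and for all but finitely many larger $\mu$ (see Theorem 2). For those $\mu$, the worst exit time is polynomial in $L$ exactly when $M=O(L\ln L)$, and the worst convergence time is $\exp(\Theta(2^L/L))$. A second construction gives a doubly exponential convergence time for every $\mu\ge2$ (see Theorem 3).

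The mechanism is as follows. A child which stays on the plateau enlarges the share of its family in the next draw, so the degree of a point acts as a fertility. We let this fertility run repeatedly through three values along a long path. The products of the fixation probabilities over one cycle then differ in the two directions, and the difference compounds along the path. For the upper bound, we follow the ancestral line of the population and show that a bias of order 1 cannot be built with fewer than order $L$ points.

Section 2 recalls the process, and Section 3 contains the upper bound. In Section 4 we reduce the lower bounds to a condition on fixation probabilities. Sections 5 and 6 give the two constructions, and Section 7 treats $\mu=1$. Two algebraic lemmas are proved in the appendices.

## 2. The unperturbed process

We fix $\mu\ge1$ and a mutation probability $p\in(0,1)$, and write
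$$\theta=p/L,\qquad \delta=(2\mu)^{-\mu}.$$
The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $\mu$ and $p$, but never on $L$ or on the size of a plateau.

### 2.1. The transition mechanism

The process $(X_t)$ of [12, Section 3] is a Markov chain on $E^\mu$. Independently, each individual of $X_t$ has one child with probability $p$, chosen uniformly among its $L$ Hamming neighbors. Parents and children form the *pool*. The population $X_{t+1}$ consists of $\mu$ independent uniform draws from the fittest members of the pool, counted with multiplicity.

Whatever the pool, any prescribed fittest member is drawn $\mu$ times with probability at least $\delta$. A population $(e,\dots,e)$ is called *uniform* and is denoted by $\bar e$.

### 2.2. Plateaus

A *plateau* is a connected component of a level set of $f$. It is *open* if one of its points has a strictly fitter neighbor. Its exit time is $\tau_P=\min\{t: X_t\notin P^\mu\}$. For $1\le M\le 2^L$, let
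$$T(L,M)=\max \mathrm E\,\tau_P,$$
the maximum being over all $f$, all open plateaus $P$ with $|P|\le M$, and all initial populations in $P^\mu$.

The process has *converged* when its individuals have equal fitness and none of them lies on an open plateau. Let $T^*(L)$ be the largest mean convergence time over all $f$ and all initial populations. Then
$$T(L,2^L)\le T^*(L)\le 2^L\big(\delta^{-1}+T(L,2^L)\big).\tag{1}$$
For the second inequality, wait for a uniform population and then, if its plateau is open, for the exit. Each exit increases the fitness, so there are at most $2^L$ such rounds.

### 2.3. The confined chain

For $Q\subseteq E$, the *chain confined to $Q$* discards the children outside $Q$ and draws uniformly from the rest of the pool. The chain confined to a plateau agrees with $(X_t)$ until a fitter child is born.

Every individual is a copy of a member of the previous pool, and that member is a parent or the child of a parent. Almost surely, there are infinitely many generations in which all draws pick the same member. Thus all sufficiently late individuals trace back to one member of a given pool. We call it the *surviving member* of that pool.

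## 3. The upper bound

Let $P\subseteq E$ be connected, with $M\ge2$ points, and let $d(e)\in\{1,\dots,L\}$ be the number of neighbors of $e$ in $P$. In the confined chain the uniform populations communicate, and they can be reached from every state. There is therefore a unique invariant law $\pi$. Let $g(e)>0$ be the mean number of individuals equal to $e$ under $\pi$.

### 3.1. The flow of the ancestral line

Start the confined chain from $\pi$. Let $A_t\in P$ be the value of the individual of $X_t$ from which all sufficiently late individuals descend. This is the common ancestor process of population genetics (see, e.g. [5]). For neighbors $e,e'\in P$, put
$$\varphi(e,e')=\mathrm P(A_0=e,\ A_1=e').$$
Since $(A_t)$ is stationary,
$$\sum_{e,e'}\varphi(e,e')\big(\psi(e)-\psi(e')\big)=0\quad\text{for all }\psi\colon P\to\mathbb R.\tag{2}$$

**Lemma 1.** *There is a constant $K$, depending only on $\mu$, such that, with $r(e)=Kd(e)/L$,*
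$$\varphi(e,e')=\frac{\theta}{\mu+1}\,g(e)\exp a(e,e'),\qquad |a(e,e')|\le\frac{r(e)+r(e')}{12}.$$

*Proof.* Given $X_0$, and given that the $i$th parent has the child $e'$, let $h_i$ be the probability that this child is the surviving member. Then $\varphi(e,e')=\theta\,\mathrm E_\pi\sum_i h_i$, the sum being over the parents equal to $e$. Since $\delta\le h_i\le1$,
$$\delta\theta g(e)\le\varphi(e,e')\le\theta g(e).\tag{3}$$

Suppose first that $X_0=\bar e$, and couple the chain with the one in which no other child is born. In the latter, the $\mu+1$ members of the pool are exchangeable, and the survivor is decided in mean time at most $1/\delta$. In each generation the coupling fails with probability at most $\mu\theta(d(e)+d(e'))$. Hence
$$\Big|h_i-\frac1{\mu+1}\Big|\le C\theta\big(d(e)+d(e')\big)\quad\text{if }X_0=\bar e.$$

Now let $B$ be the set of nonuniform populations containing $e$. The chain leaves $B$ with probability at least $\delta$ at each step. It can enter $B$ only if a child in $P$ is born to the population $\bar e$, or if a child equal to $e$ is born. Thus
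$$\delta\,\pi(B)\le\theta d(e)g(e)+\theta\sum_{e'\sim e}g(e').$$
By (2), $\sum_{e'}\varphi(e',e)=\sum_{e'}\varphi(e,e')$, so (3) gives $\delta\sum_{e'\sim e}g(e')\le d(e)g(e)$. Therefore $\pi(B)\le C\theta d(e)g(e)$.

Combining the two estimates, we obtain
$$\Big|\frac{(\mu+1)\varphi(e,e')}{\theta g(e)}-1\Big|\le C\,\frac{d(e)+d(e')}L .$$
By (3), the ratio is bounded away from $0$, so its logarithm satisfies a bound of the same form. ∎

### 3.2. The oscillation of the invariant law

**Lemma 2.** *We have $\max_P g\le \exp(CM/L)\min_P g$.*

*Proof.* Let $u=\ln g$ and
$$J(e,e')=\exp\big(u(e)+a(e,e')\big)-\exp\big(u(e')+a(e',e)\big).$$
By (2) and Lemma 1, for every $\psi$,
$$\sum_{\text{edges }\{e,e'\}}\big(\psi(e)-\psi(e')\big)J(e,e')=0.\tag{4}$$
Call a real number $s$ *sparse* if, for every $w>0$, at most $\eta Lw$ points satisfy $|u(e)-s|\le w$. We claim that, for a small $\eta$ depending only on $K$, no $s\in(\min u,\max u)$ is sparse.

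Suppose that such an $s$ is sparse. Call $e$ *heavy* if $|u(e)-s|\le r(e)$, and *light* otherwise. Let $\psi=0$ at heavy points and $\psi=\operatorname{sign}(u-s)$ at light points.

If $e,e'$ are light neighbors with $u(e)>s>u(e')$, then $u(e)-u(e')>r(e)+r(e')$, and their edge contributes a positive term to (4). If there is no heavy point, such an edge exists by connectedness, and we already have a contradiction.

The only other nonzero terms are $\psi(e')J(e',e)$, with $e$ heavy and $e'$ light. For a heavy point $e$, call a neighbor $e'$ *near* if $|u(e')-s|\le3r(e)$, and *far* otherwise. Since $s$ is sparse, $e$ has at most $3K\eta\,d(e)$ near neighbors. Using $r\le K$, we obtain the following bounds, in which $c_1$ and $C_1$ depend only on $K$.

- If $e'$ is light and near, then $r(e')\le3r(e)$. Both exponents in $J(e',e)$ are within $4r(e)$ of $s$, so $|J(e',e)|\le C_1\exp(s)\,d(e)/L$.

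- If $e'$ is light and far, then
$$\psi(e')\big(u(e')-u(e)\big)\ge\tfrac23|u(e')-s|\ge r(e)+\tfrac13r(e').$$
The two exponents therefore differ by at least $r(e)/2$, in the direction of $\psi(e')$. Hence $\psi(e')J(e',e)\ge c_1\exp(s)\,d(e)/L$.

Give the weight $d(e)$ to each ordered pair $(e,e')$ of neighbors with $e$ heavy. The total weight is $W=\sum_{e\text{ heavy}}d(e)^2$, and the pairs with $e'$ near have weight at most $3K\eta W$.

If $e'$ is far and heavy, then $r(e')>3r(e)$. So $d(e)<d(e')$, and $e$ is a near neighbor of $e'$. By reversing them, we see that these pairs also have weight at most $3K\eta W$. The edges between heavy and light points thus contribute at least
$$\frac{\exp(s)}L\big(c_1(1-6K\eta)-3C_1K\eta\big)W$$
to (4). This is positive for small $\eta$, which proves the claim.

Every $s\in(\min u,\max u)$ is therefore the center of an interval $[s-w,s+w]$ containing $u(e)$ for more than $\eta Lw$ points $e$. Any compact subinterval of $(\min u,\max u)$ is covered by finitely many such intervals. By Vitali's covering lemma, it is covered by the triples of a disjoint subfamily, for which $\sum w\le M/(\eta L)$. Hence $\max u-\min u\le6M/(\eta L)$. ∎

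### 3.3. The exit time

**Theorem 1.** *For every $\mu\ge1$ and $p\in(0,1)$ there is a constant $C$ such that, for all $L$ and $1\le M\le2^L$,*
$$T(L,M)\le CLM^2\exp(CM/L),\qquad T^*(L)\le\exp(C2^L/L).$$

*Proof.* Let $P$ be an open plateau with $M$ points, the case $M=1$ being trivial. Since $\sum_eg(e)=\mu$, Lemma 2 gives
$$\pi(\bar e)\ge\frac{\delta g(e)}\mu\ge\frac\delta M\exp(-CM/L)\quad\text{for all }e\in P.$$
The excursions of the confined chain from $\bar e$ have mean length $1/\pi(\bar e)$. If $e'\in P$ is a neighbor of $e$, each excursion begins with a step to $\bar e'$ with probability at least $\delta\theta$. By Wald's identity, $\bar e'$ is reached from $\bar e$ in mean time at most $1/(\delta\theta\pi(\bar e))$. The same bound holds for the birth of a fitter child, if $e$ has a fitter neighbor.

Wait for a uniform population, and add these bounds along a shortest path to an exit. This gives
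$$\mathrm E\,\tau_P\le\frac1\delta+\frac{M}{\delta\theta\min_e\pi(\bar e)},\tag{5}$$
which proves the first assertion. The second follows from (1). ∎

## 4. Tracks

From here until Section 7, $\mu\ge2$.

### 4.1. Two kinds of track

**Definition 1.** A *track of length $n$* is a set $Q\subseteq E$ partitioned into *sites* $0,\dots,n$. Site $i$ consists of a nonempty *core* $C_i$ and possibly some *leaves*. Every point of $C_i$ has exactly one neighbor in each of the cores $C_{i\pm1}$ that exist, and exactly $a_i$ other neighbors in $Q$. We use two kinds of track.

1. In a *layered* track there are no leaves, and the $a_i$ other neighbors belong to $C_i$.
2. In a *starred* track each core is a single point. Its $a_i$ other neighbors are the leaves of site $i$, and they have no further neighbor in $Q$.

Fix $x_0,x_1,x_2\in[0,p)$. A track *has the pattern* $(x_0,x_1,x_2)$ if $a_i=\lfloor\xi_i/\theta\rfloor$, where the sequence $(\xi_i)$ runs cyclically through $x_0,x_1,x_2$ and repeats each value between one and seven times. Constants may now depend on the pattern.

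With a track we associate the function $f$ equal to $3$ on site $n$, to $2$ on the other sites, and to $1$ elsewhere. Every plateau of $f$ below the global maximum is open. A process started in $C_0$ agrees with the chain confined to $Q$ until a child is born in $C_n$.

### 4.2. Asymptotic transition probabilities

We first define a rate $\rho(x,y)>0$ for each kind of track. In the two auxiliary models below, the draws are uniform over the whole pool.

*Layered tracks.* A resident has a resident child with probability $x$, and a mutant has a mutant child with probability $y$. Start with $\mu$ residents, one of which is forced to have a mutant as its child. Let $\rho(x,y)$ be $\mu$ times the probability that this child is the surviving member.

*Starred tracks.* An *$x$-core* has a sterile child with probability $x$, and a sterile individual has no child. Start from a pool made of $\mu$ sterile individuals and one $x$-core. For $x>0$ and $1\le k\le\mu$, let $\Gamma_x(k)$ be the mean number of subsequent generations containing exactly $k$ cores. Put
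$$\gamma_x(k)=x\Gamma_x(k),\qquad\gamma_0(k)=\mu^{-1}\mathbf 1_{\{k=\mu\}}.$$
Next, take $k$ $x$-cores and $\mu-k$ sterile individuals, and force one of the cores to have a $y$-core as its child. Let $w_k(x,y)$ be the probability that this child is the surviving member. We set
$$S(x,y)=\sum_{k=1}^\mu\gamma_x(k)\,k\,w_k(x,y),\qquad\rho(x,y)=\frac{S(x,y)}{\gamma_x(\mu)}.$$

A *renewal* of the confined chain is a time at which all individuals lie in one core. The successive sites of the renewals form a Markov chain $(Y_j)$. The next lemma is a version of the usual reduction for rare mutations (compare [6]).

**Lemma 3.** *Consider tracks of a given kind and pattern, and start from a renewal at site $i$.*

(a) *The probability that a child is born $k$ or more sites away before the next renewal is at most $(2\mu\theta/\delta)^k$.*

(b) *As $L\to\infty$, uniformly over the tracks and over $0<i<n$,*
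$$\mathrm P(Y_1=i\pm1\mid Y_0=i)=\theta\rho(\xi_i,\xi_{i\pm1})+o(\theta).$$

*Proof.* Call a generation *active* if some individual lies in a core, and call a birth a *crossing* if parent and child lie in different sites. An active generation is followed by a renewal with probability at least $\delta$. So, from any state, the mean number of active generations before the next renewal is at most $1/\delta$. Renewals recur almost surely, since leaves eventually have children.

Crossings occur only in active generations, each time with probability at most $2\mu\theta$. Part (a) follows from the strong Markov property, because a distance of $k$ sites requires $k$ generations with a crossing.

Likewise, two or more crossings occur before the next renewal with probability $O(\theta^2)$. If there is just one, the site changes exactly when the crossing child is the surviving member.

In a layered track, the first crossing must take place immediately, since otherwise there is a renewal. It leads to a given adjacent site with probability $\mu\theta+O(\theta^2)$. The survivor is decided in bounded mean time, and $a_i\theta\to\xi_i$. This proves (b) for layered tracks.

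Consider a starred track. Before the next renewal, the probability that a leaf has a child in an active generation is $O(\theta)$. If only leaves remain, the next generation with a birth has exactly one birth with probability $1-O(\theta)$.

Suppose that $\xi_i>0$, and delete the inactive generations without a birth. Until the first crossing, the number of individuals in the core then converges in law to the chain defining $\Gamma_{\xi_i}$, restarted whenever it hits $0$. On $\{1,\dots,\mu\}$, the invariant law of the restarted chain is proportional to $\Gamma_{\xi_i}$. Its mean number of visits to $k$ between two visits to $\mu$ is therefore $\gamma_{\xi_i}(k)/\gamma_{\xi_i}(\mu)$. The means converge because the number of active generations has a geometric tail. The same formula holds when $\xi_i=0$, since there are then no leaves.

At each visit to $k$, a crossing to site $i\pm1$ has probability $k\theta+O(\theta^2)$. With probability $1-O(\theta)$, the survivor is then decided before any leaf has a child. Thus the crossing child survives with probability $w_k(\xi_i,\xi_{i\pm1})+o(1)$. Summing over $k$ gives (b). ∎

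### 4.3. The exit time from a track

For a given kind of track, let
$$\Omega(x_0,x_1,x_2)=\frac{\rho(x_0,x_1)\rho(x_1,x_2)\rho(x_2,x_0)}{\rho(x_1,x_0)\rho(x_2,x_1)\rho(x_0,x_2)}.$$
Numbering the sites backwards replaces $\Omega$ by $1/\Omega$. So, if $\Omega\ne1$, we may assume that $\Omega<1$.

**Proposition 1.** *Fix a kind of track and a pattern with $\Omega<1$. For large $L$, on every such track of length $n$, the exit time $\tau$ of the process started from a uniform population in $C_0$ satisfies*
$$\mathrm P(\tau\le t)\le Ct^2\exp(-cn)\quad\text{for all }t\ge1.$$
*In particular, $\mathrm E\,\tau\ge c\exp(cn)$.*

*Proof.* Write $\rho_i^\pm=\rho(\xi_i,\xi_{i\pm1})$. For a small $\varepsilon>0$, define
$$v_0=1,\qquad v_i=(1-\varepsilon)\frac{\rho_i^-}{\rho_i^+}\,v_{i-1}\quad(0<i<n),\qquad F(i)=1+\sum_{j<i}v_j .$$
Then
$$v_i=(1-\varepsilon)^i\,\frac{\rho_0^+}{\rho_i^+}\prod_{j<i}\frac{\rho(\xi_{j+1},\xi_j)}{\rho(\xi_j,\xi_{j+1})}.$$
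A cycle of the pattern takes at most 21 sites and contributes the factor $1/\Omega$ to the product. We fix $\varepsilon$ with $(1-\varepsilon)^{21}>\Omega$, so that $F(n)\ge c\exp(cn)$.

The ratios $v_i/v_{i-1}$ are bounded above and below. By Lemma 3(a), jumps of two or more sites therefore contribute $O(\theta^2)v_{i-1}$ to the drift of $F$ at $i$. By Lemma 3(b), for $0<i<n$ and large $L$,
$$\mathrm E\big[F(Y_1)-F(i)\mid Y_0=i\big]=\theta v_{i-1}\big(-\varepsilon\rho_i^-+o(1)\big)\le0 .$$
The drift is nonpositive at $n$, since $F$ is increasing. It is at most $1$ at $0$, by Lemma 3(a). Thus $\mathrm EF(Y_j)\le1+j$.

Since $F(i+1)/F(i)$ is bounded, we have $(2\mu\theta/\delta)^{n-i}\le F(i)/F(n)$ for large $L$. Hence a child is born in $C_n$ between renewals $j$ and $j+1$ with probability at most $(1+j)/F(n)$. Summing over $j<t$ gives $\mathrm P(\tau\le t)\le t^2/F(n)$. ∎

To build long tracks we use a theorem of Evdokimov [4] (see also [1]): there is an absolute constant $c>0$ such that every cube $\{0,1\}^D$ contains an induced path of length at least $c2^D$. Such a path is called a *snake*.

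## 5. The matching lower bound

**Lemma 4.** *There is a finite set $\mathcal N\subset\{3,4,\dots\}$ such that, for starred tracks and every $\mu\ge2$ outside $\mathcal N$, the function $(x,y)\mapsto\Omega(0,x,y)$ is rational and not identically $1$.*

*Proof.* See Appendix A. ∎

**Lemma 5.** *Let $0<x,y\le p/8$. For large $L$, the cube $E$ contains a starred track with the pattern $(0,x,y)$ and length at least $c2^L/L$.*

*Proof.* Let $m$ be the power of $2$ with $L/4<m\le L/2$, and write $E=\{0,1\}^m\times\{0,1\}^{L-m}$. The extended Hamming code of length $m$ is a linear code with $2^k=2^m/(2m)$ words and minimum distance $4$. It has a basis $b_1,\dots,b_k$ of words of weight $4$ (see [10, Chapter 13]).

List the codewords in Gray order: $z_0=0$ and $z_j=z_{j-1}+b_{\nu(j)}$ for $1\le j<2^k$, where $2^{\nu(j)-1}$ is the largest power of $2$ dividing $j$. Let $\sigma_0,\dots,\sigma_s$ be a snake in the second factor. Let $\alpha_1=5\lfloor s/5\rfloor$, and let $\alpha_\nu=5\nu$ for $2\le\nu\le k$.

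The cores form a path starting at $(z_0,\sigma_0)$. For $j=1,\dots,2^k-1$ in turn, this path makes two moves:

- a *run*, in which the second coordinate follows the snake to position $\alpha_{\nu(j)}$;
- a *turn*, in which the first coordinate changes from $z_{j-1}$ to $z_j$, the four bits being flipped in increasing order.

Since $\nu(j)=1$ exactly for odd $j$, each run has length at least $s/2$ when $L$ is large. The total length is thus at least $c2^L/L$.

On each run, the points $(z,\sigma_l)$ with $l\equiv2,3\pmod5$ come in consecutive pairs. To the first point met in each pair we attach $\lfloor x/\theta\rfloor$ leaves, each obtained by flipping one bit in the first half of $z$. To the second we attach $\lfloor y/\theta\rfloor$ leaves, using the second half of $z$. There is room for them because $x/\theta,\ y/\theta\le L/8<m/2$. At most seven consecutive cores have no leaves.

It remains to exclude unwanted edges. Run points and leaves belonging to different codewords have first coordinates at distance at least $2$. For a single codeword there is no unwanted edge, because the snake is induced and consecutive stars use disjoint sets of bits.

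An interior point of a turn has $l\equiv0\pmod5$, so it is adjacent to no leaf. Its first coordinate is not a codeword, and the only codewords which can be adjacent to it are the two ends of that turn.

Finally, interior points of two different turns could be equal or adjacent only if the turns have the same $l$, and hence the same basis word. Their first coordinates then differ by a nonzero codeword plus a word of weight at most $2$, so they are at distance at least $2$. ∎

**Theorem 2.** *Let $p\in(0,1)$, and let $\mu\ge2$ lie outside the finite set $\mathcal N$; in particular, $\mu=2$ is allowed. For all large $L$ and all $1\le M\le2^L$,*
$$c\Big(\ln L+\frac ML\Big)\le\ln T(L,M)\le C\Big(\ln L+\frac ML\Big),\qquad c\,\frac{2^L}L\le\ln T^*(L)\le C\,\frac{2^L}L .$$

*Proof.* The upper bounds follow from Theorem 1 and the inequality $\ln M\le\ln L+M/L$.

By Lemma 4, there are $x,y\in(0,p/8]$ with $\Omega(0,x,y)\ne1$. If the track of Lemma 5 is longer than $\lfloor M/L\rfloor$, truncate it to that length. Its length $n$ is then at least $cM/L-1$. Orient it so that $\Omega<1$. Each site has at most $L$ points, so the plateau of fitness $2$ has at most $M$ points. Proposition 1 gives $T(L,M)\ge c\exp(cM/L)$, a bound which is trivial when $n=0$.

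A one-point plateau with a single fitter neighbor gives $T(L,M)\ge1/(\mu\theta)$. These two bounds, together with (1), complete the proof. ∎

## 6. Every population size $\mu\ge2$

Layered tracks use more space than starred tracks, but they work without any exception.

**Lemma 6.** *For layered tracks and every $\mu\ge2$, the function $\Omega$ is rational and not identically $1$.*

*Proof.* See Appendix B. ∎

**Lemma 7.** *Let $0<\eta<1$ and $0<x_2<x_1<x_0\le\eta p$. For large $L$, the cube $E$ contains a layered track with the pattern $(x_0,x_1,x_2)$ and length at least $c2^{(1-\eta)L}$.*

*Proof.* Let $d_j=\lfloor x_j/\theta\rfloor\le\eta L$, and write
$$E=\{0,1\}^{L-d_0-4}\times\{0,1\}^{d_0}\times\{0,1\}^4.$$
Let $(\sigma_l)$ be a snake in the first factor. For $\omega\in\{0,1\}^{d_0}$ and $j=1,2$, let $\chi_j(\omega)$ be $10$ or $01$ according to the parity of the first $d_0-d_j$ bits of $\omega$. For $k\equiv0,1,2,3\pmod4$, respectively, let $\kappa_k(\omega)$ be
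$$(00,00),\qquad(\chi_1(\omega),00),\qquad(\chi_1(\omega),\chi_2(\omega)),\qquad(00,\chi_2(\omega)).$$
The words $\kappa_k(\omega)$ and $\kappa_{k+1}(\omega)$ differ in one bit, and $\kappa_k(\omega)$ determines $k$ modulo $4$. For as long as the snake allows, put
$$C_{3k+i}=\big\{(\sigma_{2k+i},\omega,\kappa_k(\omega)):\omega\in\{0,1\}^{d_0}\big\},\qquad i=0,1,2 .$$

Points of consecutive cores with the same $\omega$ are adjacent. Conversely, take two adjacent points of the track. Since the snake is induced, their indices $k$ differ by at most $1$.

If the points differ in the third factor, their indices $k$ differ, and they lie in $C_{3k+2}$ and $C_{3k+3}$ for some $k$. Otherwise they have the same $k$. If they differ in the first factor, they lie in consecutive cores. If they differ in $\omega$, they lie in the same core, and the flipped bit enters none of the parities appearing in $\kappa_k$.

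The number of such bits is $d_0,d_1,d_2,d_2$ for $k\equiv0,1,2,3$, respectively. This is the required pattern. ∎

**Theorem 3.** *For every $\mu\ge2$ and $p\in(0,1)$,*
$$T^*(L)=\exp\big(2^{(1+o(1))L}\big)\quad\text{as }L\to\infty.$$

*Proof.* Fix $\eta\in(0,1)$. By Lemma 6, $\Omega\ne1$ somewhere in the open set $\{0<x_2<x_1<x_0<\eta p\}$. Lemma 7, Proposition 1, and (1) give $\ln T^*(L)\ge c_\eta2^{(1-\eta)L}$ for large $L$. Since $\eta$ is arbitrary, Theorem 1 completes the proof. ∎

## 7. The case of a single individual

For comparison, we record the standard random walk estimate.

**Proposition 2.** *If $\mu=1$, then $T(L,M)$ is of order $LM^2$ and $T^*(L)$ is of order $L4^L$.*

*Proof.* The confined chain crosses each edge with probability $\theta/2$, so $\pi$ is uniform and (5) gives $\mathrm E\,\tau_P\le CL|P|^2$. Each plateau is visited at most once, whence $T^*(L)\le CL4^L$.

Conversely, on an induced path of $n$ points, the walk needs mean time $n(n-1)/\theta$ to go from one end to the other. A single exit at that end takes a further mean time of at least $1/\theta$. A piece of a snake therefore gives both lower bounds. ∎

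## 8. Conclusion

Passing from one individual to two changes the worst convergence time of the unperturbed process from order $L4^L$ to $\exp(\Theta(2^L/L))$. This happens on functions with three values and no local maximum other than the global one.

The perturbation of [12], which selects with weights $f^\ell$, is thus useful even when there is no local maximum to escape from. On our examples, each step of a shortest path to the optimum can be taken by the whole population with probability at least $\theta(2\mu3^\ell)^{-\mu}$. For fixed $\ell$, the optimum is therefore met in mean time $\exp(O(L\ln L))$.

We expect the set $\mathcal N$ of Theorem 2 to be empty, but we have proved only that it is finite, and we give no bound on its elements. Our results also say nothing about population sizes which grow with $L$.

## Appendix A. Proof of Lemma 4

The factors $\gamma_x(\mu)$ cancel in $\Omega$. We must therefore show that
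$$D(x,y)=S(0,x)S(x,y)S(y,0)-S(x,0)S(y,x)S(0,y)$$
is a nonzero rational function, for $\mu=2$ and for all but finitely many $\mu$.

*Step 1: regularity.* Let $P_x$ be the kernel of the number of $x$-cores. It sends $k$ to $\mathrm{Bin}(\mu,k/(\mu+B))$, where $B\sim\mathrm{Bin}(k,x)$. If $K_0\sim\mathrm{Bin}(\mu,1/(\mu+1))$ and $\psi(0)=0$, then telescoping gives
$$\sum_{k=1}^{\mu}\gamma_x(k)\,(\psi-P_x\psi)(k)=x\,\mathrm E\,\psi(K_0).\tag{6}$$
For $\psi(k)=k$, we have $(\psi-P_x\psi)(k)=xk^2/(\mu+1)+O(x^2)$. Hence $\sum_k\gamma_x(k)k^2\to\mu$ as $x\downarrow0$. The choice $\psi(k)=k(\mu-k)$ then shows that $\gamma_x(k)\to0$ for $k<\mu$.

Thus the rational function $x\mapsto\gamma_x$ is regular at $0$, with value $\gamma_0$. The $w_k$ are absorption probabilities of a finite chain, and are rational and regular on $[0,1]^2$. So are $S$ and $D$.

*Step 2: dependence on $\mu$.* Let $\mathcal R$ be the ring of rational functions of $\mu$ with no pole at an integer $\mu\ge2$. We show that each Taylor coefficient of $S$ at $(0,0)$ is given, for all $\mu\ge2$, by one element of $\mathcal R$.

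In the model defining $w_k$, let $(k,l,m)$ count the $x$-cores, the $y$-cores, and the sterile descendants of $y$-cores. For $\phi\in\mathcal R[k,l,m]$, let $\tilde\phi$ be its mean after $\mu$ draws, as a function of the three proportions in the pool. This is again a polynomial over $\mathcal R$. The kernel of the chain is $\sum_{a,b}x^ay^bP^{ab}$, where, with $\Delta$ denoting forward differences,
$$P^{ab}\phi=\binom ka\binom lb\,\Delta_i^a\Delta_j^b\,\tilde\phi\Big(\frac{(k,\,l,\,m+j)}{\mu+i+j}\Big)\Big|_{i=j=0}.$$
Each $P^{ab}$ preserves $\mathcal R[k,l,m]$.

The neutral kernel $P^{00}$ is absorbed at the four *corners* $(0,0,0)$, $(\mu,0,0)$, $(0,\mu,0)$, and $(0,0,\mu)$. It multiplies the top part of a polynomial of degree $j$ by $\lambda_j=\mu(\mu-1)\cdots(\mu-j+1)/\mu^j$. For $j\ge2$, $1-\lambda_j$ is a unit of $\mathcal R$.

Suppose that $\phi\in\mathcal R[k,l,m]$ has degree $d$ and vanishes at the corners. Let $V(z)=\prod_{j=2}^d(z-\lambda_j)$. Then $V(P^{00})\phi$ is affine and vanishes at the corners, so it is zero. Write $V(1)-V(z)=(1-z)V_1(z)$, and put $v=V_1(P^{00})\phi/V(1)$. We obtain
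$$v\in\mathcal R[k,l,m],\qquad v-P^{00}v=\phi,\qquad v=0\text{ at the corners}.\tag{7}$$
The last two conditions determine $v$ as a function on the state space.

Let $\sum x^ay^bu^{ab}(k,l,m)$ be the probability that $l+m$ eventually equals $\mu$. Then $u^{00}=(l+m)/\mu$. The other coefficients vanish at the corners and satisfy
$$u^{ab}-P^{00}u^{ab}=\sum_{(a',b')\ne(0,0)}P^{a'b'}u^{a-a',\,b-b'}.$$
The left side vanishes at the corners, and hence so does the right side. By (7) and induction, $u^{ab}\in\mathcal R[k,l,m]$. Expanding the first generation in the same way, we see that the Taylor coefficients of $kw_k(x,y)$ belong to $k\mathcal R[k]$.

Now write $\gamma_x=\sum_ax^a\gamma^{a}$, and regard each $\gamma^a$ as a linear form. We show by induction that it maps $k\mathcal R[k]$ into $\mathcal R$. The coefficient of $x^a$ in (6), together with (7) for polynomials in $k$ alone, proves this on $k(\mu-k)\mathcal R[k]$. The coefficient of $x^{a+1}$ in (6), with $\psi(k)=k$, proves it for $k^2$. These polynomials span $k\mathcal R[k]$ over $\mathcal R$, which completes the step.

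*Step 3: the case $\mu=2$.* Let $h(x,y)=(1+\beta(x,y))/2$ be the probability that an $x$-core becomes the common ancestor when the other individual is a $y$-core. A $0$-core is the same as a sterile individual. If $I$ and $I'$ are independent Bernoulli variables with means $x$ and $y$, conditioning on one generation gives
$$\beta(x,y)=\mathrm E\,\frac{3(I-I')+2\big(\beta(x,y)+I\beta(0,y)+I'\beta(x,0)\big)}{(2+I+I')^2}.$$
Hence
$$\beta(x,0)=-\beta(0,x)=\frac{6x}{9+5x},\qquad\beta(1,\tfrac12)=-\beta(\tfrac12,1)=\frac{3435}{19159}.$$
By inspection of the first pool,
$$w_1=\frac{1+2h(y,x)+2h(y,0)}9,\qquad w_2=(1-x)\frac{1+4h(y,x)}9+x\,\frac{1+4h(y,x)+2h(y,0)}{16}.$$
The row vector $\Gamma_x$ solves
$$\Gamma_x=\Big(\frac49,\frac19\Big)+\Gamma_x\begin{pmatrix}\frac12-\frac x{18}&\frac14-\frac{5x}{36}\\[2pt]\frac{8x}9-\frac{7x^2}{18}&1-\frac{10x}9+\frac{13x^2}{36}\end{pmatrix},$$
so that $\gamma_1=(14/13,\,4/13)$ and $\gamma_{1/2}=(53/79,\,30/79)$. Substituting, we find
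$$S(0,1)=S(1,0)=\frac37,\qquad S(0,\tfrac12)=S(\tfrac12,0)=\frac9{23},$$
whereas
$$S(1,\tfrac12)=0.5188\ldots,\qquad S(\tfrac12,1)=0.5242\ldots.$$

Thus $D(1,\frac12)\ne0$, and some Taylor coefficient of $D$ is nonzero at $\mu=2$. By Step 2, this coefficient is a rational function of $\mu$. It therefore vanishes for only finitely many $\mu$. ∎

## Appendix B. Proof of Lemma 6

The function $\rho$ is rational, being a combination of absorption probabilities, and it is positive on $[0,1]^2$. Suppose that $\Omega\equiv1$. Then
$$\frac{\rho(x,y)}{\rho(y,x)}=\frac{G(y)}{G(x)},\qquad\text{where } G(x)=\frac{\rho(0,x)}{\rho(x,0)}.\tag{8}$$
The logarithmic derivative of a rational function has only simple poles, with integer residues. We show that this is incompatible with (8).

Let $B\sim\mathrm{Bin}(\mu-1,x)$ and $N=\mu+B$. Define the polynomials
$$m(x)=\mathrm E\frac1{N+1},\qquad m_2(x)=\mathrm E\frac1{(N+1)^2},\qquad s(x)=\mathrm E\frac{N-1}{N(N+1)}.$$
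A *family* consists of a parent and its child, if any. Let $\lambda(x)$ be the probability that two given draws fall in different families when every parent has a child with probability $x$. Put $\Lambda=\mu(1-\lambda)$.

*Step 1: the derivative on the diagonal.* Let $u(k)$ be the fixation probability of $k$ mutants. Then $\rho(x,y)=\mu\,\mathrm E\,u(K_0)$, where $K_0\sim\mathrm{Bin}(\mu,1/(N+1))$ given $N$.

When $y=x$, the families are exchangeable. Hence $u(k)=k/\mu$ and $\rho(x,x)=\mu m(x)$, and the kernel multiplies the function $k(\mu-k)$ by $\lambda$.

Giving a child to one mutant parent raises the mutant share of the pool by $R/(N(N+1))$. Here $N$ is the size of the pool without this child, and $R$ is its number of residents. On the diagonal, $\mathrm E[R\mid N]=(\mu-k)(N-1)/(\mu-1)$. Differentiating the equation for $u$ at $y=x$ therefore gives
$$\partial_yu(k)=\frac{k(\mu-k)\,s}{(\mu-1)(1-\lambda)}.$$
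Moreover, $\mathrm E[K_0(\mu-K_0)]=\mu(\mu-1)(m-m_2)$. Taking the logarithmic derivative of (8) in $y$ at $y=x$, we obtain
$$H:=\frac{2\mu^2s\,(m-m_2)}{m\Lambda}=\frac{2\,\partial_y\rho}{\rho}\Big|_{y=x}=\frac{(Gm)'}{Gm}.\tag{9}$$

*Step 2: three identities.* We have
$$(1-x)s=2m-\frac1\mu,\qquad x(1-x)m'=1-\big(\mu+1+(\mu-1)x\big)m,\qquad\Lambda=1-\mu xm+2\mu^2xm_2.\tag{10}$$
For the first, note that $s=2m-\mathrm E[1/N]$, and that the mean share of one family is $(1-x)\mathrm E[1/N]+2xm=1/\mu$. The second follows from $x(1-x)m'=\mathrm E[(B-(\mu-1)x)/(N+1)]$. For the third, let $B'\sim\mathrm{Bin}(\mu,x)$. Then
$$1-\lambda=\mathrm E\frac{\mu+3B'}{(\mu+B')^2}=\frac1\mu+\frac1\mu\,\mathrm E\frac{B'(\mu-B')}{(\mu+B')^2}=\frac1\mu+x\,\mathrm E\frac{2\mu-(N+1)}{(N+1)^2}.$$

*Step 3: the residues.* Let $z$ be a complex root of $m$. By (10), $z(1-z)m'(z)=1$, so the root is simple and $z\ne0,1$. Also by (10),
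$$s(z)=-\frac1{\mu(1-z)},\qquad\Lambda(z)=1+2\mu^2zm_2(z).$$
If $\Lambda(z)=0$, then $m_2(z)\ne0$ and $H$ has a multiple pole, contrary to (9). Otherwise the residue of $H$ at $z$ is
$$\frac{2\mu zm_2(z)}{\Lambda(z)}=\frac{\Lambda(z)-1}{\mu\Lambda(z)}.$$
By (9) this is an integer $j$, so $\Lambda(z)=1/(1-\mu j)$ is real and at least $-1$. Consequently, for every root $z$ of $m$,
$$zm_2(z)\ \text{ is real and }\ zm_2(z)\ge-1/\mu^2.\tag{11}$$

*Step 4: the sum over the roots.* The coefficient of $x^{\mu-1}$ in $\mathrm E[1/(\alpha+B)]$ is
$$\frac{(-1)^{\mu-1}(\mu-1)!}{\alpha(\alpha+1)\cdots(\alpha+\mu-1)}.$$
Taking $\alpha=\mu+1$ shows that $m$ has degree exactly $\mu-1$. Differentiating in $\alpha$ shows that the ratio of the leading coefficients of $m_2$ and $m$ is
$$\zeta=\sum_{i=\mu+1}^{2\mu}\frac1i>\frac12 .$$
The partial fraction expansion of $m_2/m$ is therefore
$$\frac{m_2(x)}{m(x)}=\zeta+\sum_z\frac{z(1-z)m_2(z)}{x-z}.$$
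At $x=1$ the left side equals $1/(2\mu)$. Using (11) for each of the $\mu-1$ roots, we conclude that
$$\zeta=\frac1{2\mu}-\sum_zzm_2(z)\le\frac1{2\mu}+\frac{\mu-1}{\mu^2}=\frac12-\frac{(\mu-1)(\mu-2)}{2\mu^2}\le\frac12 .$$
This contradicts $\zeta>\frac12$. ∎
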